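# The Cost of Finding a Nonzero Fixed Point of a Monotone Cone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persson, and later Gabor and Rykaczewski, used the topological degree to obtain nonzero fixed points of monotone cone mappings without scalability. Their hypotheses are a strongly feasible point $u$ and a bounded feasible set. We determine how far these results can be made constructive for Lipschitz mappings accessed through their values. For every fixed solid cone in $\mathbb R^N$, $N\ge3$, the optimal randomized algorithm uses $\Theta(\varepsilon^{2-N})$ evaluations to find a point with residual at most $\varepsilon$ that is not strongly below $u$. Compared with Brouwer's problem, monotonicity therefore saves exactly one dimension. The lower bound holds for strongly monotone mappings with any prescribed Lipschitz bound $c>1$ in the order-unit norm. For polyhedral cones the matching algorithm is deterministic. For the other cones, including ice cream cones, it rests on a Korn-type rigidity estimate. We also show that finding a non-extremal fixed point of a saturated linear layer with positive weights is PPAD-hard.

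## I. Introduction

We first fix the notation and the model of computation.

The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. A *cone* is a closed convex set $K\subset\mathbb R^N$ with nonempty interior such that $\mathbb R_+K\subset K$ and $K\cap(-K)=\{0\}$. We write $x\le y$ if $y-x\in K$, and $x\ll y$ if $y-x\in\operatorname{int}K$. The dual cone $K^*$ consists of the linear functionals that are nonnegative on $K$. Each $u\gg0$ defines the *order-unit norm*
$$\|x\|_u:=\min\{t\ge0 : -tu\le x\le tu\}.$$

**Example 1.** The orthant $\mathbb R^N_+$ and its images under linear isomorphisms are called *simplicial*. They are polyhedral. The *ice cream cone* $\{x:\langle x,e\rangle\ge\beta|x|\}$, with $|e|=1$ and $0<\beta<1$, is not polyhedral when $N\ge3$.

**Definition 1.** A mapping $f$ from a convex subset of $\mathbb R^N$ to $\mathbb R^N$ is

- *monotone* if $x\le y$ implies $f(x)\le f(y)$;
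- *strongly monotone* if $x\le y$ and $x\ne y$ imply $f(x)\ll f(y)$;
- *quasimonotone* if $\phi(f(x))\le\phi(f(y))$ whenever $x\le y$, $\phi\in K^*$ and $\phi(x)=\phi(y)$.

A point $x\in K$ is *feasible* if $f(x)\le x$, and *strongly feasible* if in addition $x\gg0$.

**Remark 1.** If $f$ is monotone, then $f-I$ is quasimonotone.

**Definition 2.** An *algorithm* knows a class of mappings and evaluates an unknown member at adaptively chosen points. It may use randomness, and its output must be correct with probability one. Its *cost* is the supremum over the class of the expected number of evaluations. Other computation is free.

We use the Brouwer degree $\deg(v,\Omega,0)$ with its existence, additivity and homotopy properties. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the fixed data. We also need a standard consequence of Steiner's formula.

**(C)** Divide a cube of diameter $r_0$ in $\mathbb R^m$ dyadically into cubes of diameter $r$. For any convex set, at most $C_m(r_0/r)^{m-1}$ of them are within distance $2r$ of its boundary.

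## II. Motivation

For Yates' interference functions [1], monotonicity, scalability and feasibility give a unique fixed point, and iteration finds it. Piotrowski, Cavalcante and Gabor [2] develop this approach for nonnegative neural networks. Without scalability, iteration from a feasible point still converges, but its limit may be $0$.

Persson [3] showed that on the orthant a strongly feasible point and a bounded feasible set force a nonzero fixed point. Gabor and Rykaczewski [4] take this degree argument to other cones, notably ice cream cones, which they propose for networks with small negative weights. They give a convergence rate for contractive mappings, but the fixed points that they obtain from the degree come with no algorithm. We ask what the best such algorithm would cost.

Earlier work suggests two very different answers.

- For a monotone self-mapping of a box in fixed dimension, *some* approximate fixed point can be found with polylogarithmically many evaluations in $1/\varepsilon$. This is due to Dang, Qi and Ye [5], and was recently sharpened by Chen, Gao, Li, Rubinstein and Yannakakis [6]. These algorithms are free to return $0$.
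- With no order structure, Brouwer's problem for Lipschitz mappings costs $\Theta(\varepsilon^{1-N})$ for $N\ge2$, even with randomization [7]–[9].

The closest work we know is that of Hollender, Lawrence and Segal-Halevi [10], who study zeros of fields with coordinatewise monotonicity under Miranda's boundary conditions. When all off-diagonal monotonicity conditions hold, their problem is again polylogarithmic. Müller [11] proves lower bounds for deciding whether a monotone mapping of a finite lattice has a third fixed point, where existence is not guaranteed. To our knowledge, the cost of the fixed points in [3], [4] has not been determined, even for the orthant.

Our lower bound combines the theorem of Chen and Teng [9] with Smale's idea [12] of placing arbitrary dynamics on an unordered hypersurface. The matching upper bound follows the divide-and-conquer pattern of [7], [8] and uses a Poincaré inequality of Breit, Diening and Gmeineder [13]. The main new step is that, for every cone, a separating hyperplane can be examined at the price of a set of one dimension less.

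## III. Assumptions and the main result

Fix a cone $K$, a point $u\gg0$, a functional $\psi\in\operatorname{int}K^*$ with $\psi(u)=1$, and numbers $c>1$, $R>1$. Let $\mathcal F$ be the class of mappings $f\colon K\to K$ satisfying:

**(H.1)** $f$ is monotone.

**(H.2)** $f(x+tu)\le f(x)+ctu$ for all $x\in K$ and $t\ge0$.

**(H.3)** $f(u)\le u$.

**(H.4)** $\psi(x)<R$ for every feasible $x$.

Conditions (H.3) and (H.4) are strong feasibility and boundedness of the feasible set. Since $x\le y+\|x-y\|_u\,u$, conditions (H.1) and (H.2) make $f$ $c$-Lipschitz for $\|\cdot\|_u$.

**Definition 3.** An *$\varepsilon$-solution* is a point $x\in K$ with $x\not\ll u$ and $|f(x)-x|\le\varepsilon$.

The condition $x\not\ll u$ is the localization supplied by the degree argument of [4].

**Theorem 1.** *Let $N\ge3$. There are constants $C',C''>0$, depending on $K,u,\psi,c,R$, such that the following holds for all sufficiently small $\varepsilon$.*

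*(a) Every algorithm that finds an $\varepsilon$-solution for each $f\in\mathcal F$ has cost at least $C'\varepsilon^{2-N}$. This remains true on the subclass of strongly monotone mappings with $f(0)=0$.*

*(b) Some algorithm does so at cost at most $C''\varepsilon^{2-N}$. If $K$ is polyhedral, it can be taken deterministic.*

**Remark 2.** With $c<1$, conditions (H.1) and (H.2) define the contractive interference functions of [4]. For any $c\le1$, conditions (H.2) and (H.3) make all points $tu$, $t\ge1$, feasible, so (H.4) fails. Theorem 1 thus covers every $c$ for which the class is nonempty.

**Remark 3.** A solution can be checked with one evaluation. By repetition, the order of the lower bound also applies to algorithms that succeed only with probability $1/2$. It also applies to every larger class, such as the one obtained on the orthant by weakening monotonicity to the sup-monotonicity of [4].

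Part (a) is proved in Section IV, and part (b) in Sections V–VIII.

## IV. Lower bound via an unstable slice

A *discrete Brouwer function* is a map $G\colon\{1,\dots,n\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ with two properties. First, $i+G(i)$ belongs to the grid for every $i$. Second, $G$ never takes opposite nonzero values at points at $\ell_\infty$-distance one. Such a function has a zero.

**Theorem 2** (Chen and Teng [9, Theorem 2.2]). *For fixed $m\ge2$, finding a zero of a discrete Brouwer function has cost $\Omega(n^{m-1})$.*

*Proof of Theorem 1(a).* Put $m:=N-1$ and $Z:=\ker\psi$. Write $x=tu+z$ with $t=\psi(x)$ and $z\in Z$. Choose coordinates on $Z$ such that $\|z\|_u\le1/2$ on $[-2,2]^m$, and let $D:=[-1,1]^m$.

*Step 1: interpolation.* Place the grid of a discrete Brouwer function $G$ on $D$, with mesh $\gamma=2/(n-1)$. Let $g\colon D\to D$ be the piecewise multilinear interpolant of $z\mapsto z+\gamma G(z)$. Its Lipschitz constant is bounded independently of $G$ and $n$, and one value of $g$ requires at most $2^m$ values of $G$. Values of $G$ on a cell cannot cancel. Hence
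$$\|g(z)-z\|_1=\gamma\quad\text{on every cell with no zero of }G\text{ at a vertex}.\tag{1}$$
Let $\Pi$ be the coordinatewise projection onto $D$. Extend $g$ to a mapping $\Gamma\colon Z\to D$ by
$$\Gamma(z):=\min\{1,(2-\|z\|_\infty)_+\}\,g(\Pi z).$$

*Step 2: the mapping.* Let $t_*:=(1+R)/2$. Let $\chi$ be the tent function equal to $1$ at $t_*$ and to $0$ outside $(1,R)$. Let $\lambda(t):=1+\alpha(t-t_*)$ on $[1,R]$, extended continuously by constants. Put $J(x):=\chi(t)\Gamma(z)$ and
$$f(x):=\lambda(t)x+\theta\big(J(x)-z\big).$$
There is $M$, independent of $G$ and $n$, with $\|J(x+k)-J(x)\|_u\le M\psi(k)$ for all $k\in K$. We take $\theta:=\alpha/(2M)$ and $\alpha>0$ small.

*Step 3: the hypotheses.* Along any segment in $K$ with direction $k\in K\setminus\{0\}$, we have almost everywhere
$$\partial_kf=(\lambda-\theta)k+\theta\psi(k)u+\big[\lambda'\psi(k)x+\theta\,\partial_kJ\big].\tag{2}$$
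Outside the set $\{1\le t\le R,\ \|z\|_\infty\le2\}$ the mapping $J$ vanishes, so the bracket lies in $K$. In this set $x\ge u/2$, and $\lambda'=\alpha$ except at no more than two points of the segment. There the bracket is at least $(\alpha/2-\theta M)\psi(k)u=0$.

For small $\alpha$ we have $\lambda\ge\theta$, so $\partial_kf\ge\theta\psi(k)u$. Thus $f$ is strongly monotone. Since $f(0)=0$, it maps $K$ into $K$.

The set $K\cap\{t\le R\}$ is bounded, so (2) gives $\partial_uf=u+O(\alpha)$ uniformly. This yields (H.2) for small $\alpha$. Next, $f(u)=\lambda(1)u\le u$. Finally, $\psi(f(x))=\lambda(t)t$, so every feasible point has $t\le t_*<R$. Hence $f\in\mathcal F$. We now fix $\alpha$, independently of $G$ and $n$.

*Step 4: decoding.* Let $x$ be an $\varepsilon$-solution. Since $x\not\ll u$, we have $\|x\|_u\ge1$, and so $t\gtrsim1$. From $|\lambda(t)-1|\,t\lesssim\varepsilon$ we obtain $|t-t_*|\lesssim\varepsilon$ when $\varepsilon$ is small. In particular, $z$ is bounded.

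The $Z$-component of $f(x)-x$ is $(\lambda(t)-1)z+\theta(\chi(t)\Gamma(z)-z)$. Therefore $|\Gamma(z)-z|\lesssim\varepsilon$. As $\Gamma(z)\in D$, the point $z':=\Pi z$ is within $O(\varepsilon)$ of $z$, and
$$\|g(z')-z'\|_1\le C_0\varepsilon$$
with $C_0$ independent of $G$ and $n$.

Take the largest $n$ with $\gamma>C_0\varepsilon$. By (1), a cell containing $z'$ has a zero of $G$ at a vertex. An algorithm of cost $T$ therefore finds a zero of $G$ at cost at most $2^m(T+1)$. Theorem 2 gives $T\gtrsim n^{m-1}\gtrsim\varepsilon^{2-N}$. ∎

## V. Computing fixed points via the topological degree

The upper bound holds in a form that is not tied to conditions (H.3) and (H.4).

**Theorem 3.** *Let $N\ge3$, let $X\subset\mathbb R^N$ be compact and convex, let $\Omega\subset X$ be open in $\mathbb R^N$, and let $\varepsilon>0$. Let $\mathcal V$ be a convex family of $1$-Lipschitz quasimonotone mappings $v\colon X\to\mathbb R^N$ such that*
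$$|v|>\varepsilon\ \text{ on }\partial\Omega,\qquad \deg(v,\Omega,0)\ne0.$$
*Then a point $x\in\overline\Omega$ with $|v(x)|\le2\varepsilon$ can be found at cost at most $C\varepsilon^{2-N}$, where $C$ depends only on $K$ and $\operatorname{diam}X$. For polyhedral $K$ the algorithm is deterministic.*

*Proof of Theorem 1(b), assuming Theorem 3.* Put
$$X:=\{x\in K:\psi(x)\le R+1\},\quad Y:=\{x:0\le x\le u\},\quad \Omega:=\operatorname{int}X\setminus Y.$$
For $0<\tau<1/4$ and any $f\colon K\to K$ satisfying (H.1)–(H.3), define the monotone mapping
$$g(x):=(1-2\tau)f(x)+\tau u+(R+2)(\psi(x)-R)_+\,u.$$
We have $g\ge\tau u$ on $X$, $g\le(1-\tau)u$ on $Y$, and $\psi(g(x))\ge R+2$ when $\psi(x)=R+1$. Applying supporting functionals gives $\|g(x)-x\|_u\ge\tau$ on $\partial X\cup\partial Y$.

Since $g(Y)\subset\operatorname{int}Y$, we have $\deg(I-g,\operatorname{int}Y,0)=1$. The mappings $g+su$, $s\ge0$, have no fixed point on $\partial X$, and none in $X$ for large $s$. Hence $\deg(I-g,\operatorname{int}X,0)=0$, and $\deg(I-g,\Omega,0)=-1$.

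Conditions (H.1)–(H.3) are convex in $f$. So, for a large constant $L$, the fields $(g-I)/L$ satisfy the hypotheses of Theorem 3 with accuracy a small multiple of $\tau$. At cost $O(\tau^{2-N})$ we find $x\in\overline\Omega$ with $|g(x)-x|\lesssim\tau$. Every point of $\overline\Omega$ satisfies $x\not\ll u$.

Now let $f\in\mathcal F$. These mappings are uniformly bounded on $X$, so
$$x-f(x)=su+\zeta,\qquad s=(R+2)(\psi(x)-R)_+,\qquad \|\zeta\|_u\lesssim\tau.$$
If $s>\|\zeta\|_u$, then $x$ is feasible and (H.4) gives $s=0$, a contradiction. Thus $|f(x)-x|\lesssim\tau$. Take $\tau$ to be a small multiple of $\varepsilon$. ∎

We turn to Theorem 3. A member of $\mathcal V$ is *consistent* if it agrees with all evaluations made so far. The consistent fields form a convex set.

To *test* a set $S$ of diameter at most $\varepsilon$, we evaluate $v$ at one point of $S\cap\overline\Omega$, if there is one, and halt with that point if $|v|\le2\varepsilon$ there. If we do not halt, then $|\tilde v|>\varepsilon$ on $S\cap\overline\Omega$ for every consistent $\tilde v$.

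Fix linear coordinates, and let $P$ be a box whose longest side has length $\ell$. A *cut* of $P$ is a section obtained by fixing the coordinate of that side at a value in its middle third. To *clear* a cut $F$ means either to halt in a test, or to find $y\in B(0,\varepsilon)$ such that no consistent field takes the value $y$ on $F\cap\overline\Omega$.

**Lemma 1.** *Suppose that, for every box of diameter greater than $\varepsilon$, a cut can be chosen and cleared at cost $\lesssim(\ell/\varepsilon)^{N-2}$. Then the bound of Theorem 3 holds, with no additional randomness.*

*Proof.* We maintain a box $P$ and a continuous map $\eta\colon\mathbb R^N\to B(0,\varepsilon)$ such that every consistent $\tilde v$ satisfies
$$\tilde v\ne\eta\ \text{ on }\partial P\cap\overline\Omega,\qquad \deg(\tilde v-\eta,\Omega\cap\operatorname{int}P,0)\ne0.\tag{3}$$
The degree is defined because $|\tilde v|>\varepsilon$ on $\partial\Omega$. Initially $\eta=0$, and $P$ is a box with $X\subset\operatorname{int}P$ and $\ell\lesssim\operatorname{diam}X$.

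Choose and clear a cut $F$, obtaining $y$. Cover the $(N-2)$-dimensional set $F\cap\partial P$ by $\lesssim(\ell/\varepsilon)^{N-2}$ open sets of diameter at most $\varepsilon$, and test them. Let $U$ be their union. Take a continuous $\kappa\colon\mathbb R^N\to[0,1]$ equal to $0$ on $\partial P$ and to $1$ on $F\setminus U$. Replace $\eta$ by $(1-\kappa)\eta+\kappa y$.

By homotopy, (3) is preserved. Moreover, $\tilde v\ne\eta$ on $F\cap\overline\Omega$: inside $U$ this follows from the tests, and outside $U$ from the choice of $y$. So the degree is defined on both parts into which $F$ divides $P$. By convexity and homotopy, each of these two degrees is the same for all consistent fields, and is therefore known without further evaluations. At least one is nonzero, and we keep the corresponding part.

Every $N$ steps multiply $\ell$ by at most $2/3$, so the costs are bounded by a geometric series. Once $\operatorname{diam}P\le\varepsilon$, condition (3) gives a point of $P\cap\Omega$ with $|v|\le\varepsilon$. Any point of $P\cap\Omega$ may then be returned. ∎

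## VI. Clearing a cut for a polyhedral cone

For polyhedral $K$, we take as coordinates $N$ linearly independent functionals from $K^*$ that define facets of $K$.

**Lemma 2.** *In these coordinates, every cut of a box of diameter greater than $\varepsilon$ can be cleared deterministically with $\lesssim(\ell/\varepsilon)^{N-2}$ evaluations.*

*Proof.* The cut $F$ lies in a level hyperplane $H$ of a facet functional $\phi$. Choose a basis of $\ker\phi$ inside $K$. Enclose $F$ in a cube of $H$, relative to this basis, of diameter $\lesssim\ell$. Each dyadic subcube $Q$ has a least vertex $q^-$ and a greatest vertex $q^+$. By quasimonotonicity, $h:=\phi\circ v$ is nondecreasing for the cone order on $H\cap X$.

Starting with the whole cube, apply the first rule that fits.

1. If $Q$ misses $F\cap\overline\Omega$, discard it.
2. If $\operatorname{diam}Q\le\varepsilon$, test it and discard it.
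3. If $Q\not\subset X$, split it into its dyadic children.
4. Evaluate $h(q^-)$ and $h(q^+)$. Split $Q$ if $h(q^-)\le0<h(q^+)$, and discard it otherwise.

In generation $j$, rule 3 splits $\lesssim2^{j(N-2)}$ cubes, by (C) applied in $H$. Rule 4 splits at most one cube on each diagonal line of cubes in the direction $q^+-q^-$. There are $\lesssim2^{j(N-2)}$ such lines. Summing over $2^j\lesssim\ell/\varepsilon$ gives the bound.

Choose $y\in B(0,\varepsilon)$ with $\phi(y)$ positive but smaller than every positive value of $h$ observed. On a cube discarded by rule 4, every consistent $\tilde v$ satisfies $\phi(\tilde v)\le0$ or $\phi(\tilde v)>\phi(y)$. On the tested cubes, $|\tilde v|>\varepsilon$ at all points of $\overline\Omega$. Hence $F$ is cleared. ∎

**Remark 4.** For $N=2$ every cone is polyhedral, and the same argument uses $O(\log^2(1/\varepsilon))$ evaluations in total. Polynomial cost thus begins in dimension three.

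## VII. Rigidity of quasimonotone fields

An ice cream cone has no facets, so Section VI does not apply to it. In this section and the next, $K$ is not polyhedral, and implied constants depend only on $K$.

### A. An elliptic system

**Lemma 3.** *There are a subspace $E$ with $\dim E\ge3$ and finitely many pairs $(k_j,\phi_j)\in K\times K^*$, with $|k_j|=|\phi_j|=1$, such that:*

- *$\phi_j(k_j)=0$, and $\phi_j$ vanishes on $E^\perp$;*
- *for every nonzero $\zeta\in E$ and every nonzero functional $\xi$ on $\mathbb R^N$, some $j$ satisfies $\phi_j(\zeta)\xi(k_j)\ne0$.*

*Proof.* Write $\mathbb R^N=V\oplus V'$ and $K=S+K'$, where $S$ is a simplicial cone in $V$, $K'$ is a cone in $V'$, and $\dim V\ge0$ is maximal. Cones of dimension at most two are simplicial, so $\dim V'\ge3$. Put $E:=V^\perp$.

Consider all pairs $(k,\phi)\in K\times K^*$ with $\phi|_V=0$ and $\phi(k)=0$. Suppose that $\zeta\notin V$ and $\xi\ne0$ satisfy $\phi(\zeta)\xi(k)=0$ for all of them. We may assume $\zeta\in V'$. Taking $k\in S$ and $\phi(\zeta)\ne0$ shows that $\xi|_V=0$, so $\xi|_{V'}\ne0$.

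Let $x$ be a relative interior point of $K'$. The interval $(x+\mathbb R\zeta)\cap K'$ has an endpoint, since $K'$ contains no line. At any endpoint $k$ there is a supporting functional with $\phi(k)=0<\phi(x)$. Then $\phi(\zeta)\ne0$, and so $\xi(k)=0$.

Choosing $x$ with $\xi(x)\ne0$ shows that $\xi(\zeta)\ne0$. Each such interval therefore has exactly one endpoint, and is a half-line. After a change of sign, $\zeta\in K'$. Taking closures gives the direct sum
$$K'=\mathbb R_+\zeta+(K'\cap\ker\xi),$$
which contradicts the maximality of $V$.

So every pair of unit $\zeta\in E$ and unit $\xi$ is detected by some $(k,\phi)$. By compactness, finitely many pairs suffice. ∎

For $E$-valued mappings put $\mathcal Aw:=\big(\partial_{k_j}\phi_j(w)\big)_j$. Its symbol is $\zeta\mapsto(\phi_j(\zeta)\xi(k_j))_j$. The symbol is injective on the complexification of $E$ for every complex $\xi\ne0$. Indeed, if all the products vanish, they still vanish when $\zeta$ and $\xi$ are each replaced by a nonzero real or imaginary part. This property is called *$\mathbb C$-ellipticity*.

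**Theorem 4** (Breit, Diening and Gmeineder [13, Theorem 2.6 and Section 3]). *Let $\mathcal A$ be a homogeneous first-order $\mathbb C$-elliptic operator with constant coefficients. Its kernel $\mathcal P$ consists of polynomials of degree at most some $d$. For every ball $B$ of radius $s$ and every Lipschitz $w$ on $B$,*
$$\min_{p\in\mathcal P}\|w-p\|_{L^1(B)}\lesssim s\,\|\mathcal Aw\|_{L^1(B)}.$$

Call an $E$-valued Lipschitz mapping $w$ on a convex set *admissible* if each $\phi_j\circ w$ is nondecreasing in the direction $k_j$. For such $w$, put
$$\mu(S):=\sum_j\int_S\partial_{k_j}\phi_j(w)\,dx\ \ge0.$$
The orthogonal projection onto $E$ of a Lipschitz quasimonotone field is admissible. Subtracting a member of $\mathcal P$, in particular a constant, changes neither admissibility nor $\mu$.

**Lemma 4.** *(a) If $w$ is admissible on $B(x,s)$, then $|w(x)|\lesssim s^{-N}\int_{B(x,s)}|w|$.*

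*(b) If $w$ is admissible on $B(x,2s)$, then some $p\in\mathcal P$ satisfies*
$$\sup_{B(x,s)}|w-p|\lesssim s^{1-N}\mu(B(x,2s))\lesssim\sup_{B(x,2s)}|w|.$$

*Proof.* (a) By scaling, let $s=N$. Let $V$ be a proper subspace spanned by some of the $k_j$, possibly none. Apply Lemma 3 to a functional $\xi$ vanishing on $V$. It shows that the $\phi_j$ with $k_j\notin V$ have no common zero in $E\setminus\{0\}$. A monotone function $h$ on $[-1,1]$ satisfies $|h(0)|\le\int_{-1}^1|h|$. Therefore
$$|w(x)|\lesssim\sum_{k_j\notin V}\int_{-1}^1|w(x+tk_j)|\,dt.$$
Apply this $N$ times, each time under the integral sign and with $V$ the span of the directions already used. We obtain a finite sum of integrals over nondegenerate parallelotopes contained in $B(x,N)$.

(b) For the first inequality, apply (a) to $w-p$ with $p$ from Theorem 4. For the second, integrate each term of $\mu$ along lines parallel to $k_j$. ∎

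For a cube $Q$ with centre $x_Q$ and diameter $r$, put
$$Q^\circ:=B(x_Q,r),\qquad Q^*:=B(x_Q,2r).$$
For the cubes of one tiling, the balls $Q^*$ have bounded overlap. The next lemma lets finitely many evaluations control a whole cube.

**Lemma 5.** *There is a constant $C_1$ with the following property. For every cube $Q$ and integer $q\ge1$, there is a set $\Lambda\subset Q^*$ of $\lesssim q^N$ points such that every admissible $w$ on $Q^*$ satisfies*
$$\sup_Q|w|\le C_1\max_\Lambda|w|+2^{-q}\sup_{Q^*}|w|.$$

*Proof.* Put $s:=r/(2q)$. Tile space by cubes $T$ of diameter $\delta s$, where $\delta\le1/3$, and place a uniform grid of $(d+1)^N$ points in each. Let $\Lambda$ consist of the grid points in $Q^*$, and put $M:=\max_\Lambda|w|$.

Suppose $B(x,2s)\subset Q^*$ and $T$ meets $B(x,s)$. Then $T^*\subset B(x,2s)$. A polynomial of degree at most $d$ is bounded on $T$ by a constant times its maximum on the grid. Lemma 4(b) therefore gives
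$$\sup_T|w|\lesssim M+(\delta s)^{1-N}\mu(T^*).$$
We sum over these $T$ and use both parts of Lemma 4:
$$|w(x)|\lesssim M+\delta s^{1-N}\mu(B(x,2s))\lesssim M+\delta\sup_{B(x,2s)}|w|.$$
The constants do not depend on $\delta$. For a fixed small $\delta$ we get $|w(x)|\le CM+\frac12\sup_{B(x,2s)}|w|$. Starting from $x\in Q$, this inequality can be iterated $q$ times inside $Q^*$. ∎

### B. Counting the cubes where the field may vanish

For a set $S$, define
$$\omega(w,S):=\operatorname{diam}w(S),\qquad a(w,S):=\sup_S|w|,\qquad \Phi(w,S):=\omega^2a^{-3/2},$$
with $\Phi=0$ if $a=0$. Always $\omega\le2a$, so $\Phi\le4a^{1/2}$. This order is attained when the oscillation is comparable to the size of $w$, which is when a zero is hard to exclude.

If $S'\subset S$ and $\omega(w,S)>0$, then
$$\Phi(w,S')\le8\left(\frac{\omega(w,S')}{\omega(w,S)}\right)^{1/2}\Phi(w,S).\tag{4}$$
To check this, mark the quantities for $S'$ by primes. If $\omega\le a/2$, then $a'\ge a/2$, and (4) follows. Otherwise $\Phi\ge2^{-3/2}\omega^{1/2}$, while $\Phi'\le2^{3/2}(\omega')^{1/2}$.

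Below, $\rho\le1/4$ is a power of $1/2$, and $Q'$ runs over the $\rho^{-N}$ dyadic subcubes of $Q$ of diameter $\rho r$. Note that $(Q')^*\subset Q^\circ$.

**Lemma 6.** *For $p\in\mathcal P$, with a constant independent of $\rho$,*
$$\sum_{Q'}\Phi(p,(Q')^*)\lesssim\rho^{2-N}\,\Phi(p,Q^\circ).$$

*Proof.* We may assume that $r=1$ and $p$ is nonconstant. Equivalence of norms on polynomials gives $\omega(p,(Q')^*)^2\lesssim\rho^{2-N}\int_{(Q')^*}|Dp|^2$. So the sum is $\lesssim\rho^{2-N}\mathcal I$, where
$$\mathcal I:=\int_{Q^\circ}|Dp|^2\,|p|^{-3/2}.$$
Let $\omega,a,\Phi$ refer to $p$ on $Q^\circ$. If $\omega\le a/2$, then $|p|\ge a/2$ and $|Dp|\lesssim\omega$ on $Q^\circ$, so $\mathcal I\lesssim\Phi$. Otherwise $\Phi\ge a^{1/2}/4$, and it remains to show $\mathcal I\lesssim a^{1/2}$.

The derivative $Dp$ takes values in the space of linear maps $A\colon\mathbb R^N\to E$ with $\phi_j(Ak_j)=0$ for all $j$. By Lemma 3, this space contains no map of rank one. By compactness of its unit sphere, $|Dp|^2$ is at most a constant times the sum of the absolute values of the $2\times2$ minors of $Dp$.

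Consider one minor, in orthonormal coordinates, and freeze the other $N-2$ variables. The minor is the Jacobian of a polynomial map $\hat p\colon\mathbb R^2\to\mathbb R^2$ with $|\hat p|\le|p|$. By the theorems of Sard and Bézout, almost every value of $\hat p$ has at most $d^2$ preimages. On the corresponding slice of $Q^\circ$, the area formula gives
$$\int|\det D\hat p|\,|\hat p|^{-3/2}\le d^2\int_{\{y\in\mathbb R^2:\,|y|\le a\}}|y|^{-3/2}\,dy\lesssim a^{1/2}.$$
Integrating over the frozen variables finishes the proof. ∎

Fix a cube $Q_0$ of diameter $r_0$, and a $1$-Lipschitz admissible mapping $w$ on $X$. A dyadic subcube $Q$ is *inner* if $Q^*\subset X$. It is a *boundary cube* if it meets $X$ and is not inner. By (C), there are $\lesssim(r_0/r)^{N-1}$ boundary cubes of diameter $r$.

For inner $Q$, write $\omega(Q),a(Q),\Phi(Q)$ for the quantities of $w$ on $Q^*$. Let $\mathcal T_r$ be the family of inner cubes of diameter $r$ with $\min_Q|w|\le2r$.

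**Proposition 1.** *For every dyadic fraction $r$ of $r_0$,*
$$\Sigma(r):=\sum_{Q\in\mathcal T_r}\Phi(Q)\lesssim(r_0/r)^{N-1}r^{1/2}.$$

*Proof.* On $\mathcal T_r$ we have $a(Q)\le5r$, and hence $\Phi(Q)\lesssim r^{1/2}$. We compare $\Sigma(\rho r)$ with $\Sigma(r)$. The ancestor $Q$ of diameter $r$ of a cube in $\mathcal T_{\rho r}$ is a boundary cube or belongs to $\mathcal T_r$. Ancestors with $\omega(Q)=0$ contribute nothing. Call $Q\in\mathcal T_r$ *flat* if $|w-p|\le\delta\,\omega(Q)$ on $Q^\circ$ for some $p\in\mathcal P$.

*Step 1: flat ancestors.* If $\omega(Q')\le4\delta\,\omega(Q)$, then (4) gives $\Phi(Q')\le16\delta^{1/2}\Phi(Q)$.

For any other $Q'$, the error $|w-p|$ is at most a quarter of the oscillation of $w$, both on $(Q')^*$ and on $Q^\circ$. On each of these two sets, the quantities $\omega$ and $a$ for $p$ lie between $1/2$ and $3/2$ times those for $w$. So the values of $\Phi$ are comparable. Lemma 6 and (4) now yield
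$$\sum_{Q'}\Phi(Q')\le\big(C\rho^{2-N}+16\delta^{1/2}\rho^{-N}\big)\Phi(Q),$$
with $C$ independent of $\rho$ and $\delta$. Fix first $\rho$ and then $\delta$ so that the bracket is at most $\frac12\rho^{3/2-N}$. From now on both are constants.

*Step 2: the other ancestors in $\mathcal T_r$.* By (4), $\sum_{Q'}\Phi(Q')\lesssim\Phi(Q)$. Since $Q$ is not flat, Lemma 4(b) gives $\omega(Q)\lesssim r^{1-N}\mu(Q^*)$. Put $h_j:=\phi_j\circ w$ and $\beta(t):=|t|^{-1/2}\mathbf 1_{\{|t|\le5r\}}$. As $|h_j|\le a(Q)\le5r$ on $Q^*$,
$$\Phi(Q)\le2\,\omega(Q)\,a(Q)^{-1/2}\lesssim r^{1-N}\sum_j\int_{Q^*}\beta(h_j)\,\partial_{k_j}h_j,$$
where the integrand is taken to be zero wherever the derivative vanishes.

A line parallel to $k_j$ meets $X$ in an interval, on which $h_j$ is nondecreasing. The integral of $\beta(h_j)\partial_{k_j}h_j$ along it is therefore at most $\int\beta=4\sqrt{5r}$. The balls $Q^*$ have bounded overlap and lie in $X\cap Q_0^*$. By Fubini's theorem, these ancestors contribute $\lesssim r^{1-N}r_0^{N-1}r^{1/2}$ in total.

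*Step 3: the recursion.* The boundary ancestors also contribute $\lesssim(r_0/r)^{N-1}r^{1/2}$. Hence the normalized sum $\hat\Sigma(r):=r_0^{1-N}r^{N-3/2}\Sigma(r)$ satisfies
$$\hat\Sigma(\rho r)\le\tfrac12\hat\Sigma(r)+C.$$
It is bounded for $\rho r_0<r\le r_0$, and therefore for all $r$. ∎

## VIII. Clearing a cut for a non-polyhedral cone

**Lemma 7.** *In the standard coordinates, for every box of diameter greater than $\varepsilon$, a cut can be chosen at random and cleared at expected cost $\lesssim(\ell/\varepsilon)^{N-2}$.*

*Proof.* Choose the position of the cut $F$ uniformly in the middle third. Independently, choose $y$ uniformly in $E\cap B(0,\varepsilon)$. Let $w$ be the orthogonal projection of $v$ onto $E$, and let $Q_0$ be a cube of side $\ell$ containing the box. For inner $Q$ put $b_Q:=|w(x_Q)-y|$. Almost surely, all these numbers are positive.

*Step 1: the procedure.* Starting with $Q_0$, process a cube $Q$ of diameter $r$ by the first rule that fits.

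1. If $Q$ misses $F\cap\overline\Omega$, discard it.
2. If $r\le\varepsilon$, test it and discard it.
3. If $Q$ is a boundary cube, split it.
4. Evaluate $v(x_Q)$. If $b_Q>r$, discard $Q$.
5. Evaluate $v$ on the set $\Lambda$ of Lemma 5 with $q=\lceil\log_2(8r/b_Q)\rceil$. Discard $Q$ if $|w-w(x_Q)|\le b_Q/(2C_1)$ on $\Lambda$, and split it otherwise.

*Step 2: correctness.* Let $\tilde w$ be the projection of a consistent field. If rule 4 discards $Q$, then $\tilde w\ne y$ on $Q$ by the Lipschitz condition. If rule 5 discards $Q$, Lemma 5 applied to $\tilde w-w(x_Q)$ gives
$$\sup_Q|\tilde w-w(x_Q)|\le b_Q/2+2^{-q}\cdot2r<b_Q,$$
and again $\tilde w\ne y$ on $Q$. Together with the tests, this clears $F$.

*Step 3: the cost of one cube.* Processing $Q$ takes $\lesssim\nu_Q$ evaluations, where $\nu_Q:=1+(r/b_Q)^{1/4}$ for inner cubes and $\nu_Q:=1$ otherwise. Here we used $q^N\lesssim(r/b_Q)^{1/4}$. Since $\mathbb E\,b_Q^{-3/4}\lesssim\varepsilon^{-3/4}$,
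$$(\mathbb E\,\nu_Q^3)^{1/3}\lesssim1+(r/\varepsilon)^{1/4}.\tag{5}$$

*Step 4: the probability of a split.* Let $r>\varepsilon$. An inner cube can be split only on the event
$$\mathcal E_Q:=\{b_Q\le r\ \text{ and }\ b_Q<2C_1\omega(Q)\},$$
which depends on $y$ alone. If this event is nonempty, then $|w(x_Q)|\le2r$, so $Q\in\mathcal T_r$. In that case also $a(Q)\lesssim\omega(Q)+\varepsilon$. Since $\dim E\ge3$, we have $\Pr(\mathcal E_Q)\lesssim\min\{1,(\omega(Q)/\varepsilon)^3\}$. Therefore
$$\Pr(\mathcal E_Q)^{2/3}\lesssim\frac{\omega(Q)^2}{(\omega(Q)+\varepsilon)^2}\lesssim\varepsilon^{-1/2}\Phi(Q).\tag{6}$$
For a boundary cube, let $\mathcal E_Q$ be the certain event.

*Step 5: summation.* Charge the cost of processing each cube to its parent. A cube that is split must meet $F$. This happens with probability at most $3r/\ell$, independently of $y$. By Hölder's inequality and (5), the expected charge to $Q$ is
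$$\lesssim\frac r\ell\Big(\frac r\varepsilon\Big)^{1/4}\Pr(\mathcal E_Q)^{2/3}.$$
By (C), (6) and Proposition 1, the expected charge to all cubes of diameter $r$ is
$$\lesssim\Big(\frac\ell r\Big)^{N-2}\Big(\frac r\varepsilon\Big)^{3/4}=\Big(\frac\ell\varepsilon\Big)^{N-2}\Big(\frac\varepsilon r\Big)^{N-11/4}.$$
As $N\ge3$, the sum over the dyadic scales $r>\varepsilon$ is $\lesssim(\ell/\varepsilon)^{N-2}$. By (5), the cost of $Q_0$ itself obeys the same bound. ∎

Lemmas 1, 2 and 7, with fresh random choices for each cut, prove Theorem 3. This completes the proof of Theorem 1.

**Remark 5.** The upper bounds count evaluations and make no claim about running time. We do not know whether the order $\varepsilon^{2-N}$ can be attained deterministically for non-polyhedral cones.

## IX. Application to neural networks

In [4], the degree method is illustrated by the middle fixed point of a sigmoidal layer with positive weights. We show that such fixed points can be as complicated as those of an arbitrary layer. We use the saturated linear activation $\sigma(s):=\max\{0,\min\{1,s\}\}$, applied coordinatewise. The construction combines the unstable slice of Section IV with the doubling of variables familiar from monotone systems theory [14].

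**Proposition 2.** *Given any rational layer $z\mapsto\sigma(Az+b)$ on $\mathbb R^m$, one can construct in polynomial time a layer with the same activation on $\mathbb R^{2m+1}$, all of whose weights are positive. Its fixed points are $0$, $\mathbf 1$, and an affine copy of the fixed point set of the given layer. Consequently, finding an exact fixed point other than $0$ and $\mathbf 1$ is PPAD-hard for positive-weight layers promised to have one.*

*Proof.* Translating all variables by $1/2$ changes only the biases, and replaces $\sigma$ by the odd function $\bar\sigma$ that truncates to $[-\frac12,\frac12]$. So consider a layer $z\mapsto\bar\sigma(Az+b)$, and put
$$M:=2+2\max_i\Big(|b_i|+\sum_j|A_{ij}|\Big).$$
For $(x_0,x^+,x^-)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, set $z:=(x^+-x^-)/2$ and $s:=x_0+\sum_i(x_i^++x_i^-)$. Define
$$f_0:=\bar\sigma(Ms),\qquad f_i^\pm:=\bar\sigma\big(Ms\pm(Az+b)_i\big).$$
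Every weight equals $M$ or $M\pm A_{ij}/2$, and is positive.

At a fixed point with $s>0$, each sum $x_i^++x_i^-$ is nonnegative, because $\bar\sigma$ is odd and nondecreasing. So $s\ge x_0=\min\{Ms,\frac12\}$, which forces $s\ge\frac12$. All neurons then saturate at $\frac12$. Likewise, $s<0$ forces all coordinates to equal $-\frac12$. Both constant vectors are fixed. The fixed points with $s=0$ are exactly the points $(0,z,-z)$ with $z=\bar\sigma(Az+b)$.

For hardness, take a symmetric two-player game with cost matrix $T$, shifted so that all entries are at least $2$. A fixed point of $z\mapsto\sigma(z+\mathbf 1-Tz)$ exists by Brouwer's theorem, and has no coordinate equal to $1$. Hence $Tz\ge\mathbf 1$, with equality on the support of $z$. Thus $z/\sum_iz_i$ is a symmetric Nash equilibrium. Finding one is PPAD-hard, by [15] and the standard symmetrization of bimatrix games. ∎
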